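# A short proof of a corrected explicit-bandwidth theorem for cross validation with Student kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abadir and Lubrano give explicit bandwidths for unbiased and smoothed cross validation (UCV and SCV) with a Student t(ν) kernel. Their main theorem states that these are asymptotically equivalent to the cross-validation solutions. We show that this is false in the generality stated, and give a short proof of a corrected theorem. We assume a bounded density with square-integrable Laplacian, a plug-in bandwidth of exact order $n^{-1/(4+d)}$ and, for SCV, a second plug-in that vanishes more slowly. Their UCV formula is then equivalent in probability to the minimizer of their criterion, for every such plug-in, if and only if $\nu\le4$. A modified formula, still non-iterative, achieves the equivalence for both criteria, every $\nu>0$, and every dimension $d$.

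**Keywords:** Bandwidth Choice; Cross Validation; Complete Monotonicity; Student Kernel.

**JEL Classification:** C14.

## 1 Introduction

Let $x_1,\dots,x_n$ be independent draws from a density $f$ on $\mathbb R^d$, and estimate $f$ by $n^{-1}\sum_iK_h(\cdot-x_i)$, where $K_h(z)=h^{-d}K(z/h)$. We take the Student kernel

$$K(z)=c\,(1+|z|^2/\nu)^{-(\nu+d)/2},$$

with $\nu>0$ fixed and $c$ the normalizing constant.

The bandwidth $h$ is often chosen by the UCV of Rudemo (1982) and Bowman (1984), whose asymptotic optimality was proved under weak conditions by Stone (1984). An alternative is the SCV of Hall et al. (1992) and Jones et al. (1991). Both call for a numerical search. Abadir and Lubrano (2023), henceforth AL, avoid it by inserting a plug-in $\widehat h_{\rm p}$ into part of the first-order condition and solving for the rest. Their Theorem 2 states that the resulting $\widehat h_{\rm a}$ satisfies $\widehat h_{\rm a}/\widehat h\to1$, where $\widehat h$ is the cross-validation solution, and that a simpler expression $\widehat h_{\rm aa}$ is the leading term. All our statements about AL concern the December 2023 working paper. We have not compared its text with that of the journal version.

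**We do not prove that theorem at its stated strength, because it is false.** Take UCV with $d=1$, $\nu=6$, and $f$ standard normal. The plug-ins $2n^{-1/5}$ and $n^{-1/5}$ both satisfy AL's hypothesis, but Theorem 1 below shows that the ratio of the two resulting values of $\widehat h_{\rm a}$ tends to $2^{2/7}$. They cannot both be equivalent to the UCV bandwidth, which involves no plug-in.

Instead, under the assumptions of Sections 2 and 3, we find the actual limits of the formulae in AL's theorem and modify $\widehat h_{\rm a}$ so that the intended conclusion holds. The only earlier argument known to us is AL's. Its separate UCV and SCV calculations are replaced here by one differentiation. Its asymptotic step is invalid, and is replaced by one variance bound for a monotone function of $h^2$. Monotonicity gives uniformity in $h$, controls the higher derivatives, and locates the global minimum. We therefore need no empirical-process theory, no higher moments, and no earlier theorem on cross validation.

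Several ingredients are classical. The view of UCV as SCV with no presmoothing is due to Hall et al. (1992), and Chiu (1991) studied cross validation through the empirical characteristic function. Jones and Kappenman (1992) compared selectors through the estimates of $\int(f'')^2$ that they imply; on such estimates and their diagonal terms, see Hall and Marron (1987) and Jones and Sheather (1991). Hjort (1999) organizes bandwidth selection around the differences $x_j-x_i$. The link between Gaussian mixtures and complete monotonicity goes back to Schoenberg (1938). Our variance calculation is that of Hoeffding (1948), and our grid argument is the familiar one from the Glivenko–Cantelli theorem.

## 2 Method: one monotone function for both criteria

Let $\varphi$ be the characteristic function of $f$, and put $\mathrm d\mu=(2\pi)^{-d}\mathrm dt$. We assume throughout that

$$f\text{ is bounded},\qquad I_2=\int|t|^4|\varphi(t)|^2\,\mathrm d\mu<\infty. \tag{1}$$

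Thus $I_2=\int(\Delta f)^2$, and we write $I_0=\int f^2$. Limits of random quantities are in probability. The notation $a_n\sim b_n$ means $a_n/b_n\to1$, while $a_n\asymp b_n$ means that $a_n/b_n$ and its reciprocal are $O_p(1)$.

### 2.1 The criteria

The differences $z_{ij}=x_j-x_i$, $i\ne j$, are nonzero almost surely. With $s$ standing for a squared bandwidth, define

$$Y(s)=\sum_{i<j}\Big(s+\frac{|z_{ij}|^2}{\nu}\Big)^{-(\nu+d)/2},$$

$$U(s)=\frac1{n^2}\sum_{i\ne j}K_{\sqrt s}(z_{ij})=\frac{2c}{n^2}s^{\nu/2}Y(s),\qquad D(s)=\frac{c}{ns^{d/2}}.$$

Here $D$ is the contribution of the omitted terms $i=j$. The criteria in AL's Sections C.1 and C.3 both have the form

$$S(h)=\frac{k}{nh^d}+F(v+2h^2)-2F(v+h^2)+F(v),\qquad F=U+\delta D. \tag{2}$$

UCV has $k=2^{-d/2}c$ and $v=\delta=0$. SCV has $k=\int K^2$, $\delta\in\{0,1\}$, and $v=2g^2$, where we set the second bandwidth $g$ equal to its plug-in $\widehat g_{\rm p}$. Differentiating (2),

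$$S'(h)=\frac{dk}{nh^{d+1}}\{Q(h)-1\},\qquad Q(h)=\frac{4n}{dk}\,h^{d+4}\int_1^2F''(v+\lambda h^2)\,\mathrm d\lambda. \tag{3}$$

### 2.2 Two lemmas

Put $V=U+D$ and $M(s)=\mathrm E\,K_{\sqrt s}(z_{12})$. The kernel $K$ is the density of a standard normal vector multiplied by an independent $\sqrt T$, where $T=\nu/\chi^2_\nu$. Hence the Fourier transform of $(-\partial/\partial s)^lK_{\sqrt s}$ is

$$w_l(s,t)=\mathrm E\big[(T|t|^2/2)^l\,e^{-sT|t|^2/2}\big]\ge0.$$

With $\varphi_n$ the empirical characteristic function, Fourier inversion gives

$$(-1)^lV^{(l)}=\int w_l|\varphi_n|^2\,\mathrm d\mu,\quad(-1)^lM^{(l)}=\int w_l|\varphi|^2\,\mathrm d\mu,\quad(-1)^lD^{(l)}=\frac1n\int w_l\,\mathrm d\mu. \tag{4}$$

Inversion and differentiation are legitimate because $\int w_0\,\mathrm d\mu=\mathrm E(2\pi sT)^{-d/2}$ is finite for every $s>0$, so that $V$, $M$, $D$ are finite Laplace transforms of positive measures. Every function in (4) is nonnegative and decreasing in $s$.

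**Lemma 1** *Under (1), as $s\downarrow0$ we have $M(s)\to I_0$ and $M''(s)\sim\beta L(s)$ for some $\beta\in(0,\infty)$, where*

$$L(s)=\begin{cases}1&(\nu>4),\\ \log(1/s)&(\nu=4),\\ s^{\nu/2-2}&(\nu<4).\end{cases}$$

*If $\nu>4$, then $4\beta=\nu^2I_2/\{(\nu-2)(\nu-4)\}$.*

**Lemma 2** *Assume (1), and let $s_n>0$, possibly random, satisfy $s_n\to0$.*

*(a) For $l=0$ and $l=2$, $V^{(l)}(s)\sim M^{(l)}(s)+D^{(l)}(s)$ uniformly in $0<s\le s_n$.*

*(b) If also $ns_n^{d/2}\to\infty$, then for each $l\ge0$, uniformly in $s_n\le s\le3s_n$,*

$$Y^{(l)}(s)\sim A\,\frac{\mathrm d^l}{\mathrm ds^l}s^{-\nu/2},\qquad A=\frac{n^2I_0}{2c}.$$

Part (b) locates the error in AL's argument. The proof of their Proposition 1 takes the leading term of $Y(h^2)$ to be free of $h$, and their Theorem 2 rests on this invariance. That term is in fact proportional to $h^{-\nu}$.

## 3 Corrected solution for UCV and SCV

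### 3.1 The explicit formulae

Let $u=\widehat h_{\rm p}^2$. For a number $r\ge0$, put

$$\begin{aligned}
\alpha_1&=\frac{dkn}{4c}+\frac{\delta dn}{2}\big[(2+2r)^{-1-d/2}-(1+2r)^{-1-d/2}\big],\\
\alpha_2&=\nu\big[(2+2r)^{\nu/2-1}Y(v+2u)-(1+2r)^{\nu/2-1}Y(v+u)\big],\\
\alpha_3&=2\big[(2+2r)^{\nu/2}Y'(v+2u)-(1+2r)^{\nu/2}Y'(v+u)\big].
\end{aligned}$$

In AL's notation, $Y(h^2+2g^2)=y_n(0;h,g)$ and $2Y'(h^2+2g^2)=-(\nu+d)y_n(1;h,g)$. Their UCV coefficients are therefore ours with $r=0$, multiplied by an immaterial common factor 2. Their SCV coefficients are ours with $r=n^{1/5}$. In both cases their bandwidth is

$$\widehat h_{\rm a}=\Big(\frac{\alpha_1}{\alpha_2+\alpha_3\widehat h_{\rm p}^2}\Big)^{1/(\nu+d)}.$$

Their simpler formulae are $\widehat h_{\rm aa}^2=-\alpha_2/\alpha_3$ for UCV and, for SCV,

$$2\widehat g_{\rm aa}^2=R(v),\qquad\widehat h_{\rm aa}^2=R(v+u)-R(v),\qquad R(s)=-\frac\nu2\,\frac{Y(s+u)-Y(s)}{Y'(s+u)-Y'(s)}.$$

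Suppose that $r=v/(2u)$, so that $v+\lambda u=(\lambda+2r)u$. Substitute

$$F'(s)=\frac c{n^2}\big[\nu s^{\nu/2-1}Y(s)+2s^{\nu/2}Y'(s)\big]-\frac{\delta dc}{2n}s^{-1-d/2}$$

into $S'(h)=-dk/(nh^{d+1})+4h[F'(v+2h^2)-F'(v+h^2)]$ at $h=\widehat h_{\rm p}$. Multiplying by $n^2\widehat h_{\rm p}^{d+1}/(4c)$ and using (3) gives the exact identity

$$\widehat h_{\rm p}^{\nu+d}(\alpha_2+\alpha_3\widehat h_{\rm p}^2)-\alpha_1=\frac{dkn}{4c}\{Q(\widehat h_{\rm p})-1\}. \tag{5}$$

Equating the left side to zero is AL's three-term first-order condition, obtained here for both criteria at once.

### 3.2 Their limits

We call the plug-ins, which may depend on the data, *admissible* if

$$\widehat h_{\rm p}\asymp n^{-1/(4+d)}\qquad\text{and, for SCV,}\qquad\widehat g_{\rm p}\to0,\quad\widehat g_{\rm p}/\widehat h_{\rm p}\to\infty. \tag{6}$$

AL write $\widehat h_{\rm p}=O(n^{-1/(4+d)})$ and $\widehat g_{\rm p}=O(n^{-1/(6+d)})$. Condition (6) covers plug-ins of exactly these orders, but excludes arbitrarily small ones.

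**Theorem 1** *Assume (1) and (6). For UCV, let $r=0$ and $m=\min(\nu,4)$. For SCV, let $r=\widehat g_{\rm p}^2/\widehat h_{\rm p}^2$ and $m=4$. With probability tending to one, $S$ attains its minimum over $(0,\infty)$ and the bandwidths below are well defined. Let $\widehat h$ be any minimizer.*

*(a) The corrected bandwidth*

$$\widehat h_{\rm c}=\bigg(\frac{\alpha_1\,\widehat h_{\rm p}^{\,m-\nu}}{\alpha_2+\alpha_3\widehat h_{\rm p}^2}\bigg)^{1/(m+d)}$$

*satisfies $\widehat h_{\rm c}/\widehat h\to1$, whereas*

$$\widehat h_{\rm a}/\widehat h\sim(\widehat h_{\rm p}/\widehat h)^{(\nu-m)/(\nu+d)}.$$

*(b) If $\nu>4$, then*

$$\widehat h\sim h_*=\Big(\frac{dk(\nu-2)(\nu-4)}{n\nu^2I_2}\Big)^{1/(4+d)}.$$

*(c) For UCV, $\widehat h_{\rm aa}/\widehat h_{\rm p}\to1$. For SCV, both $\widehat h_{\rm aa}/\widehat h_{\rm p}$ and $\widehat g_{\rm aa}/\widehat g_{\rm p}$ tend to $\sqrt{\nu/(\nu+2)}$.*

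When $m=\nu$, we have $\widehat h_{\rm a}=\widehat h_{\rm c}$, and AL's conclusion $\widehat h_{\rm a}\sim\widehat h$ holds for all admissible plug-ins. This covers UCV with $\nu\le4$, and SCV with $\nu=4$ and our choice of $r$. When $m\ne\nu$, the conclusion holds if and only if $\widehat h_{\rm p}\sim\widehat h$ already. In particular, doubling $\widehat h_{\rm p}$ leaves $\widehat h$ unchanged but multiplies $\widehat h_{\rm a}$ asymptotically by $2^{(\nu-m)/(\nu+d)}$. This gives the counterexample of Section 1.

By (c), $\widehat h_{\rm aa}$ asymptotically returns a fixed multiple of the plug-in, so it is not in general the leading term of $\widehat h$. A weaker statement about rates does survive. In the setting of Theorem 1 with $\nu>4$, each of $\widehat h$, $\widehat h_{\rm a}$, $\widehat h_{\rm aa}$ has exact order $n^{-1/(4+d)}$.

It remains to treat AL's choice $r=n^{1/5}$ for SCV. This agrees with Theorem 1 for their univariate plug-in $\widehat g_{\rm p}=n^{1/10}\widehat h_{\rm p}$, but not for the plug-ins specified in their Theorem 2.

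**Proposition 2** *For SCV, assume (1), (6), and $\widehat g_{\rm p}=O_p(n^{-1/(6+d)})$. If $\widehat h_{\rm a}$ is computed with $r=n^{1/5}$, then $\widehat h_{\rm a}/\widehat h\to0$ for every $\nu>0$.*

### 3.3 Scope of the result

AL consider first-order conditions in $h$ and $g$ jointly, while we minimize over $h$ for a given $g$. For $\nu>4$ this does not affect the limit, provided that the selected $g$ satisfies (6): Theorem 1(b) allows any such statistic, and $h_*$ does not depend on it.

The target $\widehat h$ minimizes AL's criterion (2). They obtain this criterion by computing the convolutions for a Gaussian kernel and then substituting the Student kernel, so $\widehat h$ need not be optimal for the mean integrated squared error. The usual asymptotically optimal bandwidth is $h_0=\{d(\nu-2)^2\int K^2/(n\nu^2I_2)\}^{1/(4+d)}$. For $\nu>4$, Theorem 1 shows that a known factor recovers it:

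$$\Big(\frac{(\nu-2)\int K^2}{(\nu-4)\,k}\Big)^{1/(4+d)}\,\widehat h_{\rm c}\sim h_0.$$

# Technical appendix

Below, $C$ denotes a finite constant depending only on $f$, $\nu$, $d$.

## A Proofs of the lemmas

### A.1 Proof of Lemma 1

Monotone convergence in (4) and Plancherel's identity give $M(s)\to I_0$. Also,

$$M''(s)=\mathrm E[T^2\gamma(sT)],\qquad\gamma(x)=\frac14\int|t|^4e^{-x|t|^2/2}|\varphi(t)|^2\,\mathrm d\mu.$$

The function $\gamma$ is positive, continuous and decreasing, with $\gamma(0)=I_2/4$ and $\gamma(x)\le I_0x^{-2}$. If $\nu>4$, then $\mathrm ET^2=\nu^2/\{(\nu-2)(\nu-4)\}$, and monotone convergence finishes the proof.

Otherwise, write the density of $T$ as $\kappa\tau^{-1-\nu/2}e^{-\nu/(2\tau)}$ and substitute $x=s\tau$:

$$M''(s)=\kappa s^{\nu/2-2}\int_0^\infty x^{1-\nu/2}\gamma(x)e^{-\nu s/(2x)}\,\mathrm dx.$$

If $\nu<4$, the integral increases to a finite positive limit. If $\nu=4$, fix $\eta>0$. The part over $x>\eta$ stays bounded. On $(0,\eta)$ we have $\gamma(\eta)\le\gamma\le\gamma(0)$, and $\int_0^\eta x^{-1}e^{-2s/x}\,\mathrm dx\sim\log(1/s)$. Letting $\eta\downarrow0$ gives the result with $\beta=\kappa\gamma(0)$. ∎

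### A.2 Proof of Lemma 2

(a) We may take $s_n$ deterministic, since a sequence tending to zero in probability lies below some deterministic null sequence with probability tending to one.

Put $N=M^{(l)}+D^{(l)}$ and $G=\partial^lK_{\sqrt s}/\partial s^l$. The mean $\mathrm EV^{(l)}=N-M^{(l)}/n$ lies between $(1-1/n)N$ and $N$. Terms $G(z_{ij})$ with disjoint index pairs are independent, so

$$\operatorname{var}V^{(l)}(s)\le\frac4n\,\mathrm E\big[(G*f)(x_1)^2\big]+\frac2{n^2}\,\mathrm E\big[G(z_{12})^2\big].$$

The densities of $x_1$ and $z_{12}$ are at most $\|f\|_\infty$, and $0\le w_l\le s^{-l}$ for $l=0,2$. By Plancherel's identity and (4),

$$\operatorname{var}V^{(l)}(s)\le\frac{4\|f\|_\infty}{n}\int w_l^2\Big(|\varphi|^2+\frac1n\Big)\mathrm d\mu\le\frac{4\|f\|_\infty}{ns^l}N(s)\le Cs^{d/2}N(s)^2.$$

The last step holds because $1/(ns^l)$ is a constant multiple of $s^{d/2}D^{(l)}(s)$.

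Fix $\theta\in(0,1)$ and $\eta>0$. By Chebyshev's inequality, the probability that $|V^{(l)}-\mathrm EV^{(l)}|>\eta N$ at some point of the grid $\{s_n\theta^i:i\ge0\}$ is at most

$$C\eta^{-2}s_n^{d/2}/(1-\theta^{d/2})\to0.$$

Hence $V^{(l)}/N\to1$ uniformly on the grid. Both $V^{(l)}$ and $N$ decrease. By Lemma 1 and the formula for $D$, we have $N(\theta s)\le\theta^{-2-d/2}N(s)$ for all small $s$. Consequently $V^{(l)}/N$ lies between $\theta^{2+d/2}-o_p(1)$ and $\theta^{-2-d/2}+o_p(1)$ throughout $(0,s_n]$. Let $\theta\uparrow1$.

(b) On $[s_n/2,3s_n]$ we have $D\to0$ uniformly, so (a) and Lemma 1 give $V\to I_0$ uniformly there. For $l\ge1$ and $x\ge0$, the exponential series gives $x^le^{-x}\le2^ll!\,(e^{-x/2}-e^{-x})$. Taking $x=sT|t|^2/2$ in (4),

$$s^l|V^{(l)}(s)|\le2^ll!\,\{V(s/2)-V(s)\}\to0.$$

Also, $s^lD^{(l)}$ is a constant multiple of $D$. Therefore $U\to I_0$ and $s^lU^{(l)}\to0$ for $l\ge1$, uniformly on $[s_n,3s_n]$. Apply Leibniz's rule to $Y=n^2s^{-\nu/2}U/(2c)$. ∎

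## B Proofs of the main results

### B.1 Proof of Theorem 1

**Approximating $Q$.** Let $e_n=n^{-1/(5+d)}$. Lemmas 1 and 2(a) give, uniformly in $0<s\le v+2e_n^2$,

$$F''(s)=V''(s)-(1-\delta)D''(s)=\{1+o_p(1)\}\beta L(s)+\{\delta+o_p(1)\}D''(s).$$

We insert this in (3). For UCV, $\delta=0$ and $nh^{d+4}D''(\lambda h^2)\le C$ for $\lambda\ge1$, so the last term contributes $o_p(1)$ to $Q$. For SCV, only $s\ge v$ occurs, and $D''(s)\le C/(n\widehat g_{\rm p}^{\,d+4})\to0$ by (6). Since $L\ge1$ near zero, the last term is then absorbed into the first. In both cases, uniformly in $0<h\le e_n$,

$$Q(h)=\{1+o_p(1)\}\,q(h)+o_p(1),\qquad q(h)=\frac{4\beta n}{dk}h^{d+4}\int_1^2L(v+\lambda h^2)\,\mathrm d\lambda. \tag{7}$$

**Locating the minimum.** Let $Q_*$ be the minimum of $Q$ on $[e_n/2,e_n]$. Since $ne_n^{d+4}\to\infty$, (7) gives $Q_*\to\infty$. Moreover, $V''\ge0$ implies $F''\ge-D''$, and hence $Q(h)\ge-C$ for every $h>0$. Integrating (3),

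$$\inf_{h\ge e_n}S(h)-S(e_n/2)\ge\frac{k}{ne_n^d}\big[(2^d-1)(Q_*-1)-(C+1)\big],$$

which is positive with probability tending to one. Also, $q(h)\to0$ as $h\downarrow0$, so (3) and (7) show that $S$ decreases near zero with probability tending to one. On these events $S$ attains its minimum, and every minimizer lies in $(0,e_n)$ and solves $Q(\widehat h)=1$. By (7),

$$q(\widehat h)\to1. \tag{8}$$

For $\nu>4$ we have $L=1$, and (8) is part (b).

**Part (a).** Since $L\ge1$ near zero, (8) implies $\widehat h=O_p(\widehat h_{\rm p})$. We claim that $q(\widehat h_{\rm p})/q(\widehat h)\sim(\widehat h_{\rm p}/\widehat h)^{m+d}$. There are three cases.

- For SCV, $\widehat h^2$ and $\widehat h_{\rm p}^2$ are $o_p(v)$, so the integral in (7) is equivalent to $L(v)$ at both points.
- For UCV with $\nu\ne4$, $q(h)$ is exactly a constant times $nh^{m+d}$.
- For UCV with $\nu=4$, $q(h)$ is equivalent to a constant times $nh^{4+d}\log(1/h)$. Taking logarithms in (8) gives $\log(1/\widehat h)\sim(\log n)/(4+d)\sim\log(1/\widehat h_{\rm p})$.

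This proves the claim. By (6), $\widehat h_{\rm p}\le e_n$ with probability tending to one, and $q(\widehat h_{\rm p})$ is bounded away from zero in probability. Thus (7) and (8) yield

$$Q(\widehat h_{\rm p})\sim q(\widehat h_{\rm p})\sim(\widehat h_{\rm p}/\widehat h)^{m+d}. \tag{9}$$

Next, $\alpha_1\sim dkn/(4c)$, because $\delta=0$ for UCV and $r\to\infty$ for SCV. Dividing (5) by $\alpha_1$,

$$P:=\frac{\widehat h_{\rm p}^{\nu+d}(\alpha_2+\alpha_3\widehat h_{\rm p}^2)}{\alpha_1}=1+\{1+o_p(1)\}\{Q(\widehat h_{\rm p})-1\}\sim(\widehat h_{\rm p}/\widehat h)^{m+d}.$$

In particular, $P>0$ with probability tending to one. Part (a) follows because, by definition,

$$\widehat h_{\rm c}=\widehat h_{\rm p}P^{-1/(m+d)},\qquad\widehat h_{\rm a}=\widehat h_{\rm p}P^{-1/(\nu+d)}.$$

**Part (c).** For UCV, Lemma 2(b) with $s_n=u$ gives

$$\alpha_2\sim-\tfrac12\nu Au^{-\nu/2},\qquad\alpha_3\sim\tfrac12\nu Au^{-\nu/2-1},$$

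so $-\alpha_2/\alpha_3\sim u$.

For SCV, put $Z(s)=Y(s+u)-Y(s)$, so that $R=-\nu Z/(2Z')$. Since $u=o_p(v)$, Lemma 2(b) with $s_n=v$ gives

$$Z^{(l)}(s)=\int_s^{s+u}Y^{(l+1)}\sim uY^{(l+1)}(v)\qquad(l=0,1,2),$$

uniformly on $[v,v+u]$. Evaluating these derivatives by the same lemma,

$$R(v)\sim\frac{\nu v}{\nu+2},\qquad R'=\frac\nu2\Big(\frac{ZZ''}{(Z')^2}-1\Big)\to\frac\nu2\Big(\frac{\nu+4}{\nu+2}-1\Big)=\frac\nu{\nu+2},$$

the second limit being uniform on that interval. The first relation is the assertion about $\widehat g_{\rm aa}$. Integrating the second over $[v,v+u]$ gives the assertion about $\widehat h_{\rm aa}$. ∎

### B.2 Proof of Proposition 2

Here $v/u=O_p(n^{4/\{(4+d)(6+d)\}})=O_p(n^{4/35})$, so $\omega=ru/v\to\infty$. We have $\alpha_2+\alpha_3u=B(2)-B(1)$, where

$$B(\lambda)=\nu(\lambda+2r)^{\nu/2-1}Y(v+\lambda u)+2u(\lambda+2r)^{\nu/2}Y'(v+\lambda u).$$

One of the four terms of $B'(\lambda)$ is $2u^2(\lambda+2r)^{\nu/2}Y''(v+\lambda u)>0$. By Lemma 2(b), the other three are smaller by a factor $O_p(1/\omega)$, uniformly on $[1,2]$. Thus $\alpha_2+\alpha_3u$ is positive with probability tending to one, and has exact order $n^2u^2r^{\nu/2}v^{-\nu/2-2}$. Since $\alpha_1\sim dkn/(4c)$ and $n\widehat h_{\rm p}^{d+4}\asymp1$,

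$$(\widehat h_{\rm p}/\widehat h_{\rm a})^{\nu+d}\asymp\omega^{\nu/2}v^{-2}.$$

Relation (9) does not involve $r$, and gives $(\widehat h_{\rm p}/\widehat h)^{4+d}\asymp L(v)$. For small $v$ we have $L(v)^{1/(4+d)}\le v^{-2/(\nu+d)}$. This is clear if $\nu>4$, and follows from $L(v)\le v^{-2}$ if $\nu\le4$. Hence

$$\widehat h_{\rm a}/\widehat h=O_p\big(\omega^{-\nu/(2\nu+2d)}\big)\to0.\qquad∎$$
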